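# Global Optimality of Mean-Variance Iteration for Finite-Horizon Markov Decision Processes without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the mean minus $\lambda$ times the variance of the total reward of a finite-horizon Markov decision process (MDP) is a nonconvex problem. Xia and Yu (2025) proved that alternating between a pseudo mean and a policy reaches a local optimum, and reaches a global optimum when the model is convex and linear. This paper gives global guarantees for the same algorithm without convexity. We introduce the defect of an MDP, which controls the suboptimality of local optima and vanishes exactly when they are global for every $\lambda$. Under Doeblin's mixing condition, we bound the defect by an explicit constant $D$ that does not depend on the horizon $T$. If $2\lambda D<1$, every local optimum is then exactly Pareto optimal among all policies, and its loss relative to the largest mean is within a factor $1/(1-2\lambda D)$ of the least possible. For every $\lambda$, a large initial pseudo mean gives the factor $1+2\lambda D$. In nondegenerate time-homogeneous models, both factors improve to $1+O((\log T)^{-1/2})$. If the rewards also contain sufficiently diffuse observed shocks, the algorithm converges to the exact global optimum for every $\lambda$, every horizon and every initial value. For one-step mixing, the thresholds on $\lambda$ and on the shocks are sharp up to constant factors.

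**Keywords:** Markov decision process; mean-variance optimization; global convergence; Pareto optimality; coupling

## 1 Introduction

Since Markowitz (1952), variance has been a standard measure of the risk that accompanies an expected return. Its use over several periods is difficult because the variance of a total reward does not satisfy a Bellman equation. The usual remedy replaces the mean inside the variance by a free parameter. For each value of the parameter one obtains an ordinary control problem, but the search over the parameter may have many local optima.

One line of research treats portfolio selection by stochastic control. Li and Ng (2000) embedded the problem in a family of quadratic control problems, and Zhou and Li (2000) developed the continuous-time counterpart. In these models the controls form a convex set and enter the wealth linearly, which makes the outer problem convex.

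A second line studies MDPs and searches the whole parameter range. Huang and Kallenberg (1994) used parametric linear programming for steady-state criteria, and Collins (1997) studied finite-horizon models with terminal rewards. Mannor and Tsitsiklis (2011) proved NP-hardness of a constrained finite-horizon problem and gave pseudopolynomial approximations. Piribauer et al. (2022) obtained complexity bounds for variance-penalized stochastic shortest paths. Xia and Ma (2025) gave a global algorithm for the steady-state criterion, and pointed out that a local optimum need not even be Pareto optimal.

A third line alternates between the parameter and the policy (Xie et al., 2018; Xia, 2020; Ma et al., 2022). The work closest to ours is Xia and Yu (2025), which develops this method for the total reward over a finite horizon. Their Theorem 6 gives convergence to a local optimum in finite models. Their Theorem 7 gives global convergence when the state and action sets are convex and the dynamics and rewards are linear. In an inventory experiment they observe that the local optima have similar values and that a large initial pseudo mean works well. They name the extension of the global convergence condition as a problem for future work. We know of no earlier global guarantee for their algorithm outside the case of a concave outer problem.

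In this paper, we show that mixing can take the place of convexity. The inner problem asks the controller to bring the total reward close to a target. We compare two copies of the optimally controlled process with different targets. If their remaining targets cannot cross, the outer problem is concave. This no-crossing idea is known from convexity results for option prices in one-dimensional diffusion models (Bergman et al., 1996; Hobson, 1998). In an MDP the copies do cross, and they occupy different states. We combine Doeblin's coupling (Lindvall, 1992) with a consequence of optimality to show that the effect of crossing does not accumulate over time.

The paper makes three contributions. First, we give a necessary and sufficient condition for all local optima to be global at every risk weight, with a quantitative version when the condition fails (Theorem 1). Second, for mixing MDPs we strengthen local optimality to exact Pareto optimality at small risk weights, and to approximation ratios that are independent of the horizon (Theorems 2 and 3). In nondegenerate time-homogeneous models these ratios tend to one, and we also determine the asymptotic optimal value (Theorem 4). Third, we prove exact global convergence for a class of models with discrete actions and nonlinear dynamics, under a condition on reward shocks that does not involve the horizon (Theorem 5).

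Section 2 describes the model. Section 3 introduces and bounds the defect, and Section 4 applies it to the algorithm. Section 5 contains applications and sharpness examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Problem Formulation

Consider an MDP with epochs $t=0,\ldots,T-1$, finite state and action spaces $\mathcal S$ and $\mathcal A$, admissible sets $\mathcal A(s)$, and a fixed initial state $s_0$. At epoch $t$, a shock $\eta_t$ is revealed and an action $a_t\in\mathcal A(s_t)$ is chosen. The reward and next state $(r_t,s_{t+1})$ are then drawn from a kernel $P_t(\cdot\mid s_t,a_t)$. For each $t$, the reward $r_t$ lies in a fixed interval of length $\Delta>0$. The shocks are square integrable, independent of one another, and independent of the randomness in the transitions. They may be identically zero. The total reward is
$$R=\sum_{t=0}^{T-1}(\eta_t+r_t).$$

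We call the model *finite* if it has no shocks and the rewards take finitely many values. The basic model of Xia and Yu (2025) is the finite model in which $r_t=r_t(s_t,a_t)$.

Let $\mathcal U^{\rm HR}$ be the set of randomized policies that may depend on everything observed so far. For $u\in\mathcal U^{\rm HR}$, let $\mu^u$ and $\sigma^u$ be the mean and the variance of $R$. Given $\lambda>0$, the problem is
$$J^*=\sup_{u\in\mathcal U^{\rm HR}}J^u,\qquad J^u=\mu^u-\lambda\sigma^u. \tag{1}$$
A policy $u^*$ is *Pareto optimal* if no $u\in\mathcal U^{\rm HR}$ has $\mu^u\ge\mu^{u^*}$ and $\sigma^u\le\sigma^{u^*}$ with at least one strict inequality.

The value $J^u$ changes when a constant is added to the rewards, so we state ratios in terms of a loss. Put
$$\bar\mu=\max_u\mu^u,\qquad L^u=\bar\mu-J^u=(\bar\mu-\mu^u)+\lambda\sigma^u,\qquad L^*=\bar\mu-J^*.$$

For a *pseudo mean* $y\in\mathbb R$, the *inner problem* maximizes
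$$\hat J^u(y)=\mathbb E^u\big[R-\lambda(R-y)^2\big]=J^u-\lambda(y-\mu^u)^2. \tag{2}$$
Write $\hat J^*(y)$ for its optimal value. Backward induction on the state and the accumulated reward yields a deterministic optimal policy (Hernández-Lerma and Lasserre, 1996, Chapter 3). The function $\hat J^*$ is continuous and tends to $-\infty$ as $|y|\to\infty$. Hence $J^*=\max_y\hat J^*(y)$, and the supremum in (1) is attained.

A policy $u^*$ is a *fixed point* if it solves the inner problem at $y=\mu^{u^*}$. The local optima of Xia and Yu (2025) are fixed points, and so is every global optimum.

We use the following mixing condition.

**Assumption 1.** There are an integer $k\ge1$ and a number $p\in(0,1]$ with the following property. For each $t\le T-k$ there is a distribution $\nu_t$ on $\mathcal S$ such that, in the model without shocks,
$$\mathbb P^u(s_{t+k}=j\mid s_t=s)\ge p\,\nu_t(j) \tag{3}$$
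for all $s,j\in\mathcal S$ and every policy $u$ used from epoch $t$ onward.

**Remark 1.** (i) For $k=1$, the assumption says that all one-step state distributions share a component of mass $p$. It imposes no convexity, monotonicity or stationarity.

(ii) Suppose that the kernel is time-homogeneous. Suppose also that some state $s^\circ$ is accessible from all states under every stationary deterministic policy, and has a self-loop under every action. Let $B_0=\{s^\circ\}$, and let $B_{i+1}$ contain the states from which every action enters $B_i$ with positive probability. These sets increase. They can stop growing only at $\mathcal S$, since otherwise a stationary policy would avoid the final set forever. Thus (3) holds with $k=|\mathcal S|$ and $p=q^k$, where $q$ is the least positive transition probability.

## 3 Optimization Approach

Put $c=1/(2\lambda)$ and $z=y+c$. Completing the square, as in the embedding of Li and Ng (2000), gives
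$$\hat J^u(y)=y+\frac c2-\lambda\,\mathbb E^u\big[(z-R)^2\big]. \tag{4}$$
The inner problem is therefore equivalent to the *target problem*
$$U(z)=\min_u\mathbb E^u\big[(z-R)^2\big]=\min_u\big\{\sigma^u+(z-\mu^u)^2\big\}, \tag{5}$$
which does not involve $\lambda$. We call a minimizer $u$ *$z$-optimal*, and call $z-\mu^u$ its *shortfall*. Fixed points are exactly the policies that are optimal for some target and have shortfall $c$ there.

**Lemma 1.** If $z<z'$, $u$ is $z$-optimal and $u'$ is $z'$-optimal, then $\mu^u\le\mu^{u'}$.

Indeed, adding the two optimality inequalities gives $(z'-z)(\mu^{u'}-\mu^u)\ge0$. Thus the shortfall cannot rise faster than the target. It can fall, however, and we measure by how much.

**Definition 1.** Let $\mathcal E(z)$ be the set of shortfalls of $z$-optimal policies, and write $e_+=\max\{e,0\}$. The *defect* of the MDP is
$$\kappa=\sup\big\{e_+-e'_+:\ z\le z',\ e\in\mathcal E(z),\ e'\in\mathcal E(z')\big\}. \tag{6}$$

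The defect does not depend on $\lambda$. It satisfies $0\le\kappa\le T\Delta$, because any two means differ by at most $T\Delta$.

**Theorem 1.**

(a) Let $u^*$ be a fixed point. The inequality
$$J^u\le J^{u^*}+2\lambda\kappa\,\big|\mu^u-\mu^{u^*}\big| \tag{7}$$
holds for every $u\in\mathcal U^{\rm HR}$ with $\mu^u\le\mu^{u^*}$. If $2\lambda\kappa<1$, it holds for every $u\in\mathcal U^{\rm HR}$.

(b) If $\kappa=0$, every fixed point is globally optimal, for every $\lambda>0$. If $\kappa>0$, then for some $\lambda>0$ there is a fixed point that is not globally optimal, although its mean is a local maximizer of $\hat J^*$.

**Remark 2.** (i) The proof uses only that the means are bounded, the variances are finite, and the minimum in (5) is attained. It therefore applies to continuous models with these properties. If $\hat J^*$ is concave, then $U$ is convex. It is then differentiable by inequality (A.1) below, with $\mathcal E(z)=\{U'(z)/2\}$, so $\kappa=0$. Thus part (b) contains the concavity criterion behind Theorem 7 of Xia and Yu (2025).

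(ii) If two $z$-optimal policies have different shortfalls, one of them positive, then $\kappa>0$. Exact global optimality for every $\lambda$ therefore cannot be expected in general finite models.

The next theorem removes the horizon from the bound on $\kappa$.

**Theorem 2.** Under Assumption 1, we have $\kappa\le D$, where
$$D=\begin{cases}\Delta/p,&\text{if $k=1$ and each $r_t$ is a function of $(s_t,a_t)$},\\[2pt] (2+1/p)\,k\Delta,&\text{otherwise.}\end{cases} \tag{8}$$

The bound does not depend on the horizon, the sizes of the state and action spaces, or the shocks.

## 4 Algorithm

We analyze the algorithm of Xia and Yu (2025), written in the following form.

> **Algorithm 1.** Choose $y^{(0)}\in\mathbb R$. For $n=1,2,\ldots$, perform the following steps.
>
> 1. Find a deterministic policy $u^{(n)}$ that solves the inner problem at $y^{(n-1)}$.
> 2. Set $y^{(n)}=\mu^{u^{(n)}}$.
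> 3. If $u^{(n)}$ is a fixed point, return it.

In a finite model the algorithm stops. Indeed, $J^{u^{(n)}}$ increases strictly until a fixed point is reached, and there are finitely many deterministic policies. Our proofs allow arbitrary tie-breaking and allow the iteration to continue past a fixed point. They therefore also cover the extra step that Xia and Yu take at break points, which selects another solution of the same inner problem.

**Theorem 3.** Let $D$ be any upper bound on $\kappa$. Under Assumption 1, one may take the number in (8).

(a) If $2\lambda D<1$, every fixed point $u^*$ is Pareto optimal in $\mathcal U^{\rm HR}$ and satisfies
$$L^{u^*}\le\frac{L^*}{1-2\lambda D}. \tag{9}$$

(b) For every $\lambda>0$, if Algorithm 1 starts from $y^{(0)}\ge\bar\mu$ and returns $u^*$, then
$$L^{u^*}\le(1+2\lambda D)L^*. \tag{10}$$

The condition in part (b) is met by starting at the mean of a risk-neutral optimal policy.

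Next, we show that a long horizon improves these ratios. Consider a finite time-homogeneous model satisfying Assumption 1. Every stationary policy is unichain, so the average-reward optimality equations have solutions (Puterman, 1994, Section 8.4). Fix a solution $(\rho,h)$ of
$$\rho+h(s)=\max_{a\in\mathcal A(s)}\mathbb E[r+h(s')\mid s,a],$$
where $(r,s')$ denotes the reward and next state. Let $\underline\rho$ be the smallest average reward, obtained from the same equation with a minimum. Define
$$g(s,a)=\rho+h(s)-\mathbb E[r+h(s')\mid s,a]\ge0,\qquad v(s,a)=\operatorname{Var}[r+h(s')\mid s,a].$$
Finally, let $(\omega,w)$ solve
$$\omega+w(s)=\min_{a:\ g(s,a)=0}\big\{v(s,a)+\mathbb E[w(s')\mid s,a]\big\}. \tag{11}$$
This is the classical equation for the least asymptotic variance per period among gain-optimal policies (Mandl, 1971).

**Theorem 4.** Fix $\lambda>0$ and a finite time-homogeneous model satisfying Assumption 1, with $\underline\rho<\rho$ and $\omega>0$. For each $T$, let $u^*$ be the output of Algorithm 1 from some $y^{(0)}\ge\bar\mu$. If $2\lambda D<1$ for the number $D$ in (8), $u^*$ may instead be any fixed point. As $T\to\infty$,
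$$L^*=\sqrt{\omega T\log T}+O(\sqrt T),\qquad J^*-J^{u^*}=O(\sqrt T). \tag{12}$$
In particular, $L^{u^*}/L^*=1+O((\log T)^{-1/2})$. The implied constants depend only on the model and on $\lambda$.

By comparison, a stationary gain-optimal policy has a loss of order $T$.

Finally, we give a condition under which the defect vanishes and the algorithm is exact.

**Theorem 5.** Suppose that Assumption 1 holds and that each shock $\eta_t$ has a positive density $\phi_t$ satisfying
$$|\log\phi_t(x)-\log\phi_t(x')|\le\frac{|x-x'|}{b}\quad\text{for all }x,x',\qquad\text{where }\ b\ge\frac{4k\Delta}{p}. \tag{13}$$
Then $\kappa=0$. For every $\lambda>0$, the function $\hat J^*$ is strictly concave and every fixed point is globally optimal. If $y^\circ$ is the maximizer of $\hat J^*$, then from every $y^{(0)}$ the iterates satisfy
$$|y^{(n)}-y^\circ|\le(1-\gamma)^n|y^{(0)}-y^\circ|,\qquad J^*-J^{u^{(n+1)}}\le\lambda\,(y^{(n)}-y^\circ)^2, \tag{14}$$
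where $\gamma=\frac23(1-p/3)^{\lceil T/k\rceil}$.

**Remark 3.** (i) Condition (13) holds for Laplace and logistic shocks of scale $b$, and for suitably scaled Student shocks with finite variance. It is preserved when an independent variable is added to a shock. Purely Gaussian shocks do not satisfy it.

(ii) The condition does not make control negligible. The achievable means can span an interval of length $T\Delta$, whereas the sum of $T$ Laplace shocks has standard deviation of order $b\sqrt T$.

(iii) The hypotheses of Theorem 5 and those of Theorem 7 of Xia and Yu (2025) do not imply one another. They are two different sufficient conditions for $\kappa=0$.

## 5 Application Examples

### 5.1 Multi-Period Mean-Variance Inventory Management

In the inventory model of Xia and Yu (2025), the stock and the order are nonnegative integers with $s_t+a_t\le10$. The demands $\xi_t$ are independent and uniform on $\{0,\ldots,10\}$, and
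$$s_{t+1}=(s_t+a_t-\xi_t)_+,\qquad r_t=4\xi_t-2a_t-(s_t+a_t-\xi_t)_+-3(\xi_t-s_t-a_t)_+.$$
A demand of 10 empties the stock. Thus Assumption 1 holds with $k=1$ and $p=1/11$, and we may take $\Delta=70$. Theorem 3 applies with $D=910$ for every horizon. This constant is too large to explain their experiment with $T=10$ and $\lambda=2$ numerically.

Theorem 4, however, applies at $\lambda=2$. Never ordering earns 5 per period, while ordering up to one unit earns $64/11$. Hence $\underline\rho<\rho$.

To check $\omega>0$, compare $r+h(s')$ at demands 10 and 9. If $s+a\le9$, the difference is 1. If $s+a=10$, it is $5+h(0)-h(1)$. This is at least 3, because buying one more unit at price 2 gives $h(0)\ge h(1)-2$. Thus $v>0$ everywhere, and so $\omega>0$. A large initial pseudo mean, which worked best in their experiment, therefore yields a loss ratio tending to one as the horizon grows.

### 5.2 Mean-Variance Portfolio Selection with Discrete Holdings

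Let $s_t$ be a market regime whose transition probabilities satisfy $P_t(j\mid s)\ge p\nu_t(j)$. In each period an investor chooses from a finite list of holdings, which may encode round lots and limits on the number of assets. The trading gain lies in an interval of length $\Delta$. Before trading, the investor observes an independent background cash flow with a logistic distribution of scale $b\ge4\Delta/p$.

The feasible holdings do not form a convex set. Nevertheless, Theorem 5 shows that Algorithm 1 converges to the global optimum for the sum of all gains and cash flows, for every $T$ and $\lambda$.

### 5.3 Sharpness of the Conditions

Consider a model with one decision. At epoch 0 the controller chooses a project $+$ or $-$, which pays $\pm\Delta/2$ per period. After each period, the project ends with probability $p$. The process then enters an absorbing state that pays $r^0\in[-\Delta/2,\Delta/2]$ per period. Assumption 1 holds with $k=1$, and $D=\Delta/p$.

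Let $N$ be the number of periods in which the project pays, and put $d=\Delta\,\mathbb EN$. As $T\to\infty$, we have $d\to\Delta/p$ and $\operatorname{Var}N\to(1-p)/p^2$.

**Example 1 (the threshold on $\lambda$).** Take $r^0=0$ and no shocks. The projects have means $\pm d/2$ and equal variances. Project $-$ is the only optimal choice for $z<0$, and project $+$ is the only one for $z>0$. Hence $\kappa=d/2$.

If $2\lambda\kappa>1$, then $-d/2+c<0$. Project $-$ is then a strict local optimum, although project $+$ dominates it. Thus the condition $2\lambda\kappa<1$ for Pareto optimality is sharp. The explicit threshold $\lambda<p/(2\Delta)$ cannot be raised by more than a factor of 2.

**Example 2 (the defect and the ratio).** Take $r^0=-\Delta/2$ and no shocks. Project $-$ is riskless. Project $+$ has a mean larger by $d$ and variance $v_0=\Delta^2\operatorname{Var}N$, with $v_0<d^2$ for large $T$. At the target where the projects tie, their shortfalls are $(d^2+v_0)/(2d)$ and $(v_0-d^2)/(2d)<0$. Therefore
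$$\kappa\ge\frac{d^2+v_0}{2d}\longrightarrow\frac\Delta p-\frac\Delta2 ,$$
so the first bound in (8) is asymptotically exact as $p\to0$.

From $y^{(0)}\ge\bar\mu$, Algorithm 1 returns project $+$. Its loss is $\lambda v_0$, while $L^*\le d$. The ratio is at least $\lambda v_0/d\to(1-p)\lambda D$. Thus the linear growth in $\lambda D$ in (10) is necessary.

**Example 3 (the size of the shocks).** Add centered Laplace shocks of scale $b$ to Example 1. For target $z$, the optimal project is the sign of $z-\eta_0$, and the shortfall is
$$z-\frac d2\,\operatorname{sgn}(z)\big(1-\exp(-|z|/b)\big).$$
This function vanishes at 0 and has derivative $1-d/(2b)$ there. If $b<\Delta/(2p)$ and $T$ is large, it is positive just to the left of 0, so $\kappa>0$. By Theorem 1(b), some $\lambda$ admits a local optimum that is not global. For $k=1$, the threshold in (13) is therefore sharp within a factor of 8.

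## 6 Conclusion

We have shown that the global behavior of the pseudo mean iteration is governed by one number, the defect. Mixing bounds this number independently of the horizon. This gives Pareto optimality and approximation ratios for local optima, and asymptotic optimality over long horizons. Mixing together with diffuse shocks makes the defect zero, which gives exact global convergence without convex actions or linear dynamics.

We do not know whether Theorem 5 holds for Gaussian shocks under a condition independent of the horizon. It also remains open whether Assumption 1 can be weakened to communication between states, and whether the $O(\sqrt T)$ gap in Theorem 4 has the right order.

## Appendix A Proof of Theorems

### A.1 Proof of Theorem 1

Using a $z$-optimal policy for another target $z'$ gives
$$U(z')\le U(z)+2e(z'-z)+(z'-z)^2,\qquad e\in\mathcal E(z). \tag{A.1}$$
The function $U(z)-z^2$ is a finite minimum value of affine functions of $z$, so it is concave. Hence $U$ is locally Lipschitz and differentiable almost everywhere. By (A.1), at each point of differentiability we have $U'(z)=2e$ for all $e\in\mathcal E(z)$.

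*Part (a).* Put $z^*=\mu^{u^*}+c$. Then $c\in\mathcal E(z^*)$ and $U(z^*)=\sigma^{u^*}+c^2$.

By (6), every shortfall at a target below $z^*$ is at most $c+\kappa$. Every shortfall $e'$ at a target above $z^*$ satisfies $e'_+\ge c-\kappa$. If $2\lambda\kappa<1$, then $c-\kappa>0$, and so $e'\ge c-\kappa$. Integrating $U'$ gives
$$U(z)\ge U(z^*)+2c(z-z^*)-2\kappa|z-z^*|.$$
This holds for $z\le z^*$, and for all $z$ if $2\lambda\kappa<1$.

Given $u$, take $z=\mu^u+c$. Since $U(z)\le\sigma^u+c^2$, we obtain
$$\sigma^u\ge\sigma^{u^*}+2c(\mu^u-\mu^{u^*})-2\kappa|\mu^u-\mu^{u^*}|.$$
Multiplication by $\lambda$ gives (7).

*Part (b).* The assertion for $\kappa=0$ follows from (7). Suppose that $\kappa>0$. There are then $z_1\le z_2$ and $e_i\in\mathcal E(z_i)$ with $e_1>(e_2)_+$. For $c\in((e_2)_+,e_1)$, define
$$W_c(z)=2cz-U(z).$$
This function is continuous and tends to $-\infty$ in both directions.

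By (A.1), we have $W_c(z)>W_c(z_1)$ for $z$ slightly below $z_1$, and $W_c(z)>W_c(z_2)$ for $z$ slightly above $z_2$. The two maxima
$$M_1(c)=\max_{z\le z_1}W_c(z),\qquad M_2(c)=\max_{z\ge z_2}W_c(z)$$
are therefore attained at local maximizers of $W_c$ on $\mathbb R$.

At a local maximizer $z$, (A.1) forces $\mathcal E(z)=\{c\}$. Any $z$-optimal policy is thus a fixed point for $\lambda=1/(2c)$. By (4), its value is $\lambda W_c(z)-c/2$, and its mean is a local maximizer of $\hat J^*$.

It remains to choose $c$ with $M_1(c)\ne M_2(c)$. Suppose they are equal at some $c$, and let $\bar z>z_2$ attain $M_2(c)$. For a slightly larger $c'$,
$$M_2(c')\ge M_2(c)+2(c'-c)\bar z>M_1(c)+2(c'-c)z_1\ge M_1(c').$$
So for some $\lambda$ the two fixed points have different values, and the worse one is not globally optimal. ∎

### A.2 Proof of Theorem 2

We first introduce notation that is also used in Section A.5. Subtracting constants from the rewards only translates the targets. We may therefore assume that $|r_t|\le\Delta/2$.

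Define the remaining target by $x_0=z$ and $x_{t+1}=x_t-\eta_t-r_t$, so that $x_T=z-R$. Backward induction gives a measurable feedback rule $a_t=a_t^*(s_t,x_t-\eta_t)$ that minimizes $\mathbb E[x_T^2]$ from every starting triple $(t,s,x)$. Under this rule, put
$$e_t(s,x)=\mathbb E[x_T\mid s_t=s,\ x_t=x].$$
In particular, $e_T(s,x)=x$. Lemma 1, applied to the problem that starts at $(t,s)$, gives
$$e_t(s,x)-e_t(s,x')\le x-x'\qquad\text{whenever }x>x'. \tag{A.2}$$
The same lemma shows that, for $e\in\mathcal E(z)$ and $\varepsilon>0$,
$$e_0(s_0,z+\varepsilon)-\varepsilon\le e\le e_0(s_0,z-\varepsilon)+\varepsilon. \tag{A.3}$$

Divide the horizon into blocks with boundaries $0,k,2k,\ldots,T$, where the last block may be shorter. Put $B=k\Delta$. The sum of the $r_t$ within a block lies in $[-B/2,B/2]$. Once the shocks in a block are fixed, the feedback rule is a policy for the model without shocks. Hence (3) holds conditionally on the shocks in every block except possibly the last.

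*The general case.* We prove by backward induction over the boundaries $t$ that
$$e_t(s,x)-e_t(s',x')\le\max\{x-x',\,2B\}+B/p \tag{A.4}$$
for all $s,s',x,x'$. Write $d=x-x'$. At the start of the last block, the left side is at most $d+B$, so (A.4) holds.

Consider an earlier block from $t$ to $t'=t+k$. Run two copies from $(s,x)$ and $(s',x')$ with the same shocks, and condition on those shocks. Both state distributions at $t'$ dominate $p\nu_t$. We can therefore couple the copies so that their states at $t'$ agree on an event $E$ of probability $p$. The difference $d'$ of their remaining targets at $t'$ lies in $[d-B,d+B]$. We bound the expected difference of their values of $e_{t'}$.

If $d\le B$, then $d'\le2B$. By the induction hypothesis, the difference is at most $2B+B/p$.

If $d>B$, then $d'>0$. On $E$, (A.2) bounds the difference by $d+B$. Off $E$, the induction hypothesis bounds it by $d+B+B/p$. Its expectation is at most
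$$d+B+(1-p)B/p=d+B/p.$$
Averaging over the shocks proves (A.4).

*The case $k=1$ with $r_t=r_t(s_t,a_t)$.* We use the induction hypothesis
$$e_t(s,x)-e_t(s',x')\le(x-x')_++\Delta/p,$$
which holds at $t=T$. Given the shock, the next difference $d'\le d+\Delta$ is now deterministic. If $d'\le0$, the hypothesis gives the bound $\Delta/p$. If $d'>0$, the same coupling gives
$$d'+(1-p)\Delta/p\le d+\Delta/p.$$
This proves the hypothesis at epoch $t$.

In both cases, $e_0(s_0,x)-e_0(s_0,x')\le D$ whenever $x\le x'$. Now let $z\le z'$, $e\in\mathcal E(z)$ and $e'\in\mathcal E(z')$. By (A.3), we have $e-e'\le D+2\varepsilon$ for every $\varepsilon>0$. Since $e_+-e'_+\le(e-e')_+$, it follows that $\kappa\le D$. ∎

### A.3 Proof of Theorem 3

Put $\vartheta=2\lambda D$, and let $u^\circ$ be globally optimal. We prove the ratios with a general benchmark
$$m\ge\max\{\mu^{u^*},\mu^{u^\circ}\},$$
as this form is needed in Section A.4. We use repeatedly that $J^u\le\mu^u$.

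If $\mu^{u^\circ}\le\mu^{u^*}$, then $\mu^{u^*}-\mu^{u^\circ}\le m-J^*$. Inequality (7) gives
$$m-J^{u^*}\le(1+\vartheta)(m-J^*). \tag{A.5}$$
If $\mu^{u^\circ}>\mu^{u^*}$ and $\vartheta<1$, then $\mu^{u^\circ}-\mu^{u^*}\le m-J^{u^*}$. Inequality (7) now gives
$$m-J^{u^*}\le\frac{m-J^*}{1-\vartheta}. \tag{A.6}$$
Since $1+\vartheta\le1/(1-\vartheta)$, inequality (A.6) holds in both cases when $\vartheta<1$. Taking $m=\bar\mu$ proves (9).

If $\vartheta<1$ and $\mu^u\ge\mu^{u^*}$, then (7) also gives
$$\lambda(\sigma^u-\sigma^{u^*})\ge(1-\vartheta)(\mu^u-\mu^{u^*}).$$
This proves Pareto optimality and completes part (a).

For part (b), put $y^\circ=\mu^{u^\circ}$. We show that $y^{(n)}\ge y^\circ$ for all $n$. This holds for $n=0$. If $y^{(n)}>y^\circ$, then Lemma 1 gives $y^{(n+1)}\ge y^\circ$, because $u^\circ$ solves the inner problem at $y^\circ$. If $y^{(n)}=y^\circ$, then (2) gives
$$J^{u^{(n+1)}}=J^*+\lambda(y^{(n+1)}-y^\circ)^2,$$
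which forces $y^{(n+1)}=y^\circ$. The output thus satisfies $\mu^{u^*}\ge\mu^{u^\circ}$, and (A.5) with $m=\bar\mu$ proves (10). ∎

### A.4 Proof of Theorem 4

Put $\ell=\sqrt{\omega T\log T}$ and $\theta=\ell/(\omega T)$. Then
$$\theta\ell=\omega\theta^2T=\log T,\qquad\theta^3T\to0.$$

**Lemma 2.** There is a constant $C$ such that the following statements hold for all large $T$.

(a) Some policy has $\mu^u\ge\bar\mu-\ell-C\sqrt T$ and $\sigma^u\le C\sqrt T$.

(b) Every policy with $\mu^u\ge\bar\mu-\ell+C\sqrt T$ has $\sigma^u\ge\frac12\sqrt T\exp(\sqrt{\log T})$.

*Proof.* All implied constants are uniform over policies. Let $\mathcal F_t$ be the history up to and including $a_t$. Write $g_t=g(s_t,a_t)$ and $v_t=v(s_t,a_t)$. Define the bounded martingale differences
$$\beta_t=r_t+h(s_{t+1})-\mathbb E[r_t+h(s_{t+1})\mid\mathcal F_t],\qquad \chi_t=\mathbb E[w(s_{t+1})\mid\mathcal F_t]-w(s_{t+1}).$$
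The conditional variance of $\beta_t$ is $v_t$. Put $M=\sum\beta_t$, $N=\sum\chi_t$, $G=\sum g_t$ and $V=\sum v_t$, with all sums over $t<T$. Telescoping gives
$$R=T\rho+M-G+O(1). \tag{A.7}$$
Since $G\ge0$, and a policy using only actions with $g=0$ has $G=0$, we obtain $\bar\mu=T\rho+O(1)$.

By (11) and finiteness, there is $C_0>0$ such that
$$v(s,a)+\mathbb E[w(s')\mid s,a]-w(s)-\omega\ge-C_0\,g(s,a)$$
for every pair $(s,a)$. Summing along a trajectory gives
$$V+C_0G\ge\omega T-N-O(1). \tag{A.8}$$

*Part (a).* Let $\pi$ be a stationary policy attaining the minimum in (11). Under $\pi$, Taylor's formula gives
$$\mathbb E\Big[\exp\Big(-\theta\beta_t+\tfrac12\theta^2\big(w(s_{t+1})-w(s_t)\big)\Big)\,\Big|\,\mathcal F_t\Big]=1+\tfrac12\omega\theta^2+O(\theta^3).$$
Iterating this identity and using (A.7) with $G=0$, we find
$$\mathbb E^\pi\exp\big(-\theta(R-T\rho)\big)=O(\sqrt T).$$
Set $z=T\rho-\ell$. Since $x_+^2\le\theta^{-2}\exp(\theta x)$,
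$$\mathbb E^\pi\big[(z-R)_+^2\big]\le\theta^{-2}\exp(-\theta\ell)\,O(\sqrt T)=O(\sqrt T). \tag{A.9}$$

We remove the overshoot by an exponential drift argument of the kind developed by Hajek (1982). Let $\underline\pi$ be a stationary policy attaining the minimum in the optimality equation for $\underline\rho$. Put $\rho_0=(\rho+\underline\rho)/2$ and
$$Y_t=\sum_{i<t}r_i+(T-t)\rho_0-z.$$
Then $Y_T=R-z$, and $Y_0<0$ for large $T$.

Over $n$ steps from any state, the expected rewards of $\pi$ and $\underline\pi$ are $n\rho+O(1)$ and $n\underline\rho+O(1)$. We can thus fix $n_0$, independently of $T$, such that the expected change of $Y$ over $n_0$ steps is at least 1 under $\pi$ and at most $-1$ under $\underline\pi$. Let $C_1\ge1$ bound the absolute change of $Y$ over any $n_0$ or fewer steps.

Define a policy $u$ as follows. At each multiple $t$ of $n_0$, it selects $\pi$ for the next $n_0$ steps if $Y_t\le0$, and $\underline\pi$ otherwise. Put $\iota=1/(2C_1^2)$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, and treating $|Y_t|\ge C_1$ and $|Y_t|<C_1$ separately, we obtain
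$$\mathbb E^u\big[\exp(\iota|Y_{t+n_0}|)\mid\mathcal F_t\big]\le(1-\iota/2)\exp(\iota|Y_t|)+\exp(2\iota C_1) \tag{A.10}$$
at these epochs, provided $t+n_0\le T$.

Let $\tau$ be the first multiple of $n_0$ in $[0,T]$ at which $Y_t>0$, with $\tau=\infty$ if there is none. On $\{\tau<\infty\}$ we have $0<Y_\tau\le C_1$. Iterating (A.10) from $\tau$, and allowing a further change of $C_1$ in the remaining steps, gives $\mathbb E^u[Y_T^2;\tau<\infty]=O(1)$.

On $\{\tau=\infty\}$, the policy follows $\pi$ throughout and $Y_T\le C_1$. Together with (A.9), this gives $\mathbb E^u[(R-z)^2]=O(\sqrt T)$. Hence $\sigma^u=O(\sqrt T)$ and $|\mu^u-z|=O(T^{1/4})$, which proves part (a).

*Part (b).* We use the standard exponential change of measure, stopped when enough variance has accumulated. Fix a policy $u$, with law $\mathbb P$. Let $K>0$ be a constant chosen below, and put
$$\alpha=1-\frac K{\sqrt{\log T}},\qquad I_t=\mathbf 1\Big\{\sum_{i<t}v_i<\alpha\omega T\Big\}.$$
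Write $M^I=\sum I_t\beta_t$ and $V^I=\sum I_tv_t$. Then $V^I\le\alpha\omega T+O(1)$.

Define a law $\mathbb Q$ by keeping the action rules of $u$ and reweighting transition $t$ by
$$\frac{\exp(-\theta I_t\beta_t)}{\mathbb E[\exp(-\theta I_t\beta_t)\mid\mathcal F_t]}.$$
Taylor's formula yields
$$\mathbb E_{\mathbb Q}[\beta_t\mid\mathcal F_t]=-\theta I_tv_t+O(\theta^2),\qquad \mathbb E_{\mathbb Q}[\chi_t\mid\mathcal F_t]=O(\theta),$$
and
$$\log\frac{d\mathbb Q}{d\mathbb P}=-\theta M^I-\tfrac12\theta^2V^I+O(\theta^3T).$$

Subtracting the conditional means from the increments of $M$, $M^I$ and $N$ gives three $\mathbb Q$-martingales with bounded increments. By Chebyshev's inequality, there is an event $E$ with $\mathbb Q(E)\ge1/2$ on which
$$M=-\theta V^I+O(\sqrt T),\qquad M^I=-\theta V^I+O(\sqrt T),\qquad N=O(\ell). \tag{A.11}$$
The constants so far do not depend on $K$. On $E$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\tfrac12\theta^2V^I+O(\sqrt{\log T})\le\tfrac12\log T-\tfrac K2\sqrt{\log T}+O(\sqrt{\log T}).$$
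Fix $K$ so large that the right side is at most $\frac12\log T-\sqrt{\log T}$. Then
$$\mathbb P(E)\ge\tfrac12T^{-1/2}\exp(\sqrt{\log T}). \tag{A.12}$$

We now bound $R$ on $E$. If $V^I\ge\alpha\omega T$, then (A.11) gives
$$M-G\le-\alpha\ell+O(\sqrt T)=-\ell+O(\sqrt T).$$
If $V^I<\alpha\omega T$, then all $I_t$ equal 1, so $V=V^I$. By (A.8) and (A.11),
$$C_0G\ge\frac{K\omega T}{\sqrt{\log T}}-O(\ell).$$
Since $M\le O(\sqrt T)$, we have $M-G\le-\ell$ for large $T$.

In either case, (A.7) shows that $R\le\bar\mu-\ell+(C-1)\sqrt T$ on $E$, for a suitable constant $C$. If $\mu^u\ge\bar\mu-\ell+C\sqrt T$, it follows that $\sigma^u\ge T\,\mathbb P(E)$. Now (A.12) proves part (b). ∎

We complete the proof of Theorem 4. Lemma 2(a) gives $L^*\le\ell+O(\sqrt T)$. By Theorem 3, both $u^*$ and a global optimum $u^\circ$ have loss $O(\ell)$, and hence variance $O(\ell)$. Since $\ell=o\big(\sqrt T\exp(\sqrt{\log T})\big)$, Lemma 2(b) shows that, for large $T$, both means are below
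$$m=\bar\mu-\ell+C\sqrt T.$$
In particular, $J^*\le m$. This proves the first formula in (12) and gives $m-J^*=O(\sqrt T)$.

If the algorithm starts from $y^{(0)}\ge\bar\mu$, apply (A.5) with this benchmark. If $2\lambda D<1$, apply (A.6). In both cases,
$$J^*-J^{u^*}\le m-J^{u^*}=O(\sqrt T).$$
∎

### A.5 Proof of Theorem 5

We use the centered rewards, the blocks and the functions $e_t$ of Section A.2. The idea is to show that the functions $e_t(s,\cdot)$ stay close to one increasing function, with errors measured in units of its slope.

**Lemma 3.** At each block boundary $t$, there is a continuously differentiable function $F_t$ whose derivative $H_t$ is positive and bounded, and for which $\log H_t$ is $(1/b)$-Lipschitz. Each $e_t(s,\cdot)$ is continuously differentiable, and for all $s$ and $x$,
$$|e_t(s,x)-F_t(x)|\le\frac b3H_t(x), \tag{A.13}$$
$$|\partial_xe_t(s,x)-H_t(x)|\le\frac13H_t(x). \tag{A.14}$$
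If $n$ blocks remain at time $t$, then $H_t\ge(1-p/3)^n$.

*Proof.* At $t=T$, take $F_T(x)=x$ and $H_T=1$. Consider a block from $t$ to $t'$, and write $e,F,H$ for the functions at $t'$.

*Step 1: the new reference function.* Define
$$\bar e(x)=\sum_j\nu_t(j)e(j,x),\qquad \tilde F=(1-p)F+p\bar e.$$
In the last block, any distribution may be used in place of $\nu_t$. By (A.14),
$$(1-p/3)H\le\tilde F'\le(1+p/3)H. \tag{A.15}$$

*Step 2: the effect of the rewards.* Condition (13) gives $B/(2b)\le p/8$. By convexity,
$$\exp(p/8)-1\le p\,(\exp(1/8)-1)\le p/6.$$
Using (A.14) and the Lipschitz property of $\log H$, we obtain, for $|r|\le B/2$,
$$|e(j,x-r)-e(j,x)|\le\frac43H(x)\int_0^{B/2}\exp(a/b)\,da\le\frac{2pb}{9}H(x). \tag{A.16}$$

*Step 3: the effect of the state.* Let $\tilde e(s,x)$ be the expected value of $x_T$ when the state is $s$ and the remaining target is $x$ just after the shock $\eta_t$. Condition on the other shocks in the block, and let $\zeta$ be their sum. If the block has one epoch, then $\zeta=0$.

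Before the last block, Assumption 1 shows that the conditional law of $s_{t'}$ is $p\nu_t+(1-p)\nu'$ for some distribution $\nu'$. By (A.13), the conditional expectation of $e(s_{t'},x-\zeta)$ differs from $\tilde F(x-\zeta)$ by at most
$$\frac{(1-p)b}{3}H(x-\zeta).$$
This bound also holds in the last block, where $e(j,\cdot)=F$ for every $j$.

Including the rewards earned in the block adds the error in (A.16). By (A.15), the total error is at most
$$\Big(\frac{1-p}{3}+\frac{2p}{9}\Big)bH(x-\zeta)=\frac b3\Big(1-\frac p3\Big)H(x-\zeta)\le\frac b3\tilde F'(x-\zeta).$$
Put $\Phi(x)=\mathbb E\tilde F(x-\zeta)$. Since $\tilde F'$ is bounded and continuous, so is $\Phi'(x)=\mathbb E\tilde F'(x-\zeta)$. Averaging over the other shocks gives
$$|\tilde e(s,x)-\Phi(x)|\le\frac b3\Phi'(x). \tag{A.17}$$

*Step 4: smoothing by the first shock.* We have $e_t(s,\cdot)=\phi_t*\tilde e(s,\cdot)$, where $*$ denotes convolution. Define
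$$F_t=\phi_t*\Phi,\qquad H_t=F_t'=\phi_t*\Phi'.$$
The function $H_t$ is positive and bounded. Applying (13) inside the convolution shows that $\log H_t$ is $(1/b)$-Lipschitz. By (A.15), $\inf H_t\ge(1-p/3)\inf H$. Convolving (A.17) with $\phi_t$ proves (A.13).

Condition (13) also implies that $\phi_t$ is locally Lipschitz, with $|\phi_t'|\le\phi_t/b$ almost everywhere. In particular, $\phi_t'$ is integrable. The function $\tilde e(s,\cdot)-\Phi$ is bounded and measurable by (A.17). Its convolution with $\phi_t$ is therefore continuously differentiable, and
$$|\partial_xe_t(s,\cdot)-H_t|=\big|\phi_t'*(\tilde e(s,\cdot)-\Phi)\big|\le\frac1b\,\phi_t*\Big(\frac b3\Phi'\Big)=\frac13H_t.$$
This proves (A.14) and completes the induction. ∎

We complete the proof of Theorem 5. Lemma 3 gives $\partial_xe_0(s_0,x)\ge\gamma$ for all $x$. Since $e_0(s_0,\cdot)$ is continuous, (A.3) shows that
$$\mathcal E(z)=\{e_0(s_0,z)\}.$$
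Hence $\kappa=0$, and every fixed point is globally optimal by Theorem 1. Moreover, $U'=2e_0(s_0,\cdot)$ is strictly increasing. By (4), $\hat J^*$ is strictly concave.

Whichever inner solution is chosen, Algorithm 1 updates the pseudo mean by the map
$$y\longmapsto y+c-e_0(s_0,y+c).$$
Its derivative is nonnegative by Lemma 1 and at most $1-\gamma$ by Lemma 3. It is therefore a contraction, with fixed point $y^\circ$. This proves the first inequality in (14). Finally, for a globally optimal policy $u^\circ$,
$$J^{u^{(n+1)}}\ge\hat J^*(y^{(n)})\ge\hat J^{u^\circ}(y^{(n)})=J^*-\lambda(y^{(n)}-y^\circ)^2,$$
which proves the second. ∎
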